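# Limits of detrended fluctuation analysis with value-dependent gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected squared fluctuation function of detrended fluctuation analysis (DFA) can be estimated without bias when the gaps in a record are independent of the signal. We determine what remains possible when each value is lost with probability at most $\varepsilon$, by an unknown rule that may depend on the signal. The signals are Gaussian, with a spectrum within a constant factor of a power law with Hurst exponent $H$. For an infinitely long record, the worst-case relative uncertainty at scale $s$ is proven to be of exact order $\min\{1,\varepsilon w\}$. Here $w=s^{1-H}\sqrt{\log s}$ for $0<H<1/2$, $w=s^{1-H}$ for $1/2\le H<1$, and $w=1$ for $1<H<2$. The lower bounds come from signals whose record has exactly the same law as a record of fractional Gaussian noise or fractional Brownian motion. For $H<1$ and records of length $n$, uniformly consistent estimation is possible if and only if $s/n\to0$ and $\varepsilon w\to0$, and a clipped version of DFA achieves it. The existing missing-data estimator can fail already at about the square root of the largest attainable scale.

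## I. Introduction

Detrended fluctuation analysis (DFA) [1] summarises a time series by a fluctuation function $F(s)$, whose growth with the scale $s$ is used to estimate the Hurst exponent $H$. Løvsletten [2] proved that scaling processes with $H\in(0,1)\cup(1,2)$ satisfy

$$\Phi(s):=\mathbb E F^2(s)\sim\lambda_{m,H}\,s^{2H},\tag{1}$$

where $m$ is the order of DFA. For records with gaps he proposed the estimator

$$\hat F^2(s)=-\frac1{2s}\sum_{k,j=1}^s a_{k,j}\,\hat S_{k,j}.\tag{2}$$

The $a_{k,j}$ are the DFA weights of Section III, and $\hat S_{k,j}$ averages $[X(t+k)-X(t+j)]^2$ over the windows $t$ in which both values are present. If each pair is present in some window, then $\mathbb E\hat F^2(s)=\Phi(s)$. Mondal and Percival [3] had obtained similar estimators of the wavelet variance. In the simulations of Ma et al. [4], the DFA exponent of a persistent signal tolerated a loss of 90% of the data.

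In these works the gaps are fixed, or are drawn independently of the signal. In practice, values are often lost because of what the signal does. This paper determines how far the missing-data result of [2] can be extended to such gaps, by any estimator.

Suppose that each value is missing with probability at most $\varepsilon$, and that the signal is Gaussian with a spectrum within a fixed factor of a power law. Let $\Lambda(s,\varepsilon)$ be the largest relative difference in $\Phi(s)$ between two such signals that can produce records with the same law. The main result is that, for all $s\ge m+2$ and $0<\varepsilon\le1$,

$$\Lambda(s,\varepsilon)\asymp\min\{1,\varepsilon\,w_H(s)\},\tag{3}$$

where

$$w_H(s)=\begin{cases}s^{1-H}\sqrt{\log s},&0<H<1/2,\\ s^{1-H},&1/2\le H<1,\\ 1,&1<H<2.\end{cases}\tag{4}$$

Thus for stationary signals there is a scale beyond which the relative uncertainty is of order one, however long the record. For small $\varepsilon$ this scale is of order $\varepsilon^{-1/(1-H)}$ if $1/2\le H<1$, and of order $(\varepsilon\sqrt{\log(1/\varepsilon)})^{-1/(1-H)}$ if $H<1/2$. For $1<H<2$ there is no such scale.

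The closest earlier work concerns independent samples. Value-dependent missingness in Gaussian samples is studied in [5,6]. Liu et al. [7] related the corruption of single coordinates to couplings with small Hamming distance and applied this to mean estimation. We use the same reduction. For stationary processes the resulting distance is Ornstein's $\bar d$, whose mean-square analogue was bounded in terms of Gaussian spectra by Gray, Neuhoff and Shields [8]. Robust time-series analysis provides influence functionals [9] and outlier-resistant covariance estimators under long memory [10]. I am not aware of an earlier bound, valid for all estimators, on the scales that value-dependent gaps leave accessible.

Section II defines the signals and the gaps, and Section III proves Eq. (3). Section IV gives three applications: identifiability of the Hurst exponent, the bias of the estimator (2), and consistent estimation from finite records.

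## II. Signals and gaps

### A. Definition and properties

Write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. For a finitely supported sequence $b$, put $\hat b(\omega)=\sum_jb_je^{\mathrm ij\omega}$ and $b\cdot X=\sum_jb_jX(j)$. A process $X$ has spectral density $f$ if $\mathbb E(b\cdot X)^2=\langle|\hat b|^2f\rangle$. For processes with stationary increments this is required only when $\sum_jb_j=0$.

For $0<H<1$, let $f_H$ be the spectral density of fractional Gaussian noise (fGn) with unit variance. For $1<H<2$, let $f_H=f_{H-1}/|1-e^{\mathrm i\omega}|^2$, which corresponds to fractional Brownian motion (fBm). In both cases $f_H(\omega)\asymp|\omega|^{1-2H}$ on $[-\pi,\pi]$ [11].

Fix $L\ge2$. The class $\mathcal C_H$ consists of the processes with

$$f_H/L\le f\le Lf_H\tag{5}$$

that are centred, stationary and Gaussian if $H<1$, or have centred stationary Gaussian increments if $H>1$. A process has *Hurst exponent* $H$ if it belongs to $\mathcal C_H$ for some $L$. Unlike the definition in [2], this allows deviations from exact scaling, so that the small scales do not determine the large ones.

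The autocovariance is denoted by $\gamma$ and the variogram by $S(j)=\mathbb E[X(j)-X(0)]^2$. Unless otherwise stated, the positive constants $c,C$, and those implied by $\asymp$, depend only on $H$, $L$ and the order $m\ge1$.

An *$\varepsilon$-gap sequence* is a process $\delta(t)\in\{0,1\}$, defined jointly with $X$, such that $P(\delta(t)=0)\le\varepsilon$ for every $t$. The *record* is $(\delta(t),\delta(t)X(t))_{t\in\mathbb Z}$. Two signals are *$\varepsilon$-indistinguishable* if they have $\varepsilon$-gap sequences that give records with the same law. The quantity in Eq. (3) is

$$\Lambda(s,\varepsilon)=\sup\left|\frac{\Phi_{X'}(s)}{\Phi_X(s)}-1\right|,\tag{6}$$

where the supremum runs over $\varepsilon$-indistinguishable $X,X'\in\mathcal C_H$.

If $X$ and $X'$ can be coupled so that $P(X(t)\ne X'(t))\le\varepsilon$ for all $t$, they are $\varepsilon$-indistinguishable: delete the values where they differ.

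In the other direction, call a function $\Psi$ *$\ell$-Lipschitz* if changing one coordinate, by any amount, changes $\Psi$ by at most $\ell$. If such a $\Psi$ depends on $k$ coordinates, then $\mathbb E|\Psi(X)-\Psi(\delta X)|\le\ell k\varepsilon$. Hence $\varepsilon$-indistinguishable signals satisfy

$$|\mathbb E\Psi(X)-\mathbb E\Psi(X')|\le2\ell k\varepsilon.\tag{7}$$

We use four standard facts about centred, jointly Gaussian variables. In the first two, $\Psi$ is smooth with bounded derivatives.

* **(G1)** If the covariance matrix $\Gamma$ of $X$ depends smoothly on $\theta$, then $\frac d{d\theta}\mathbb E\Psi=\frac12\sum_{i,j}\dot\Gamma_{ij}\,\mathbb E\,\partial_i\partial_j\Psi$.
* **(G2)** $\mathbb E[\Psi(X)(UV-\mathbb EUV)]=\sum_{i,j}\mathbb E[UX(i)]\,\mathbb E[VX(j)]\,\mathbb E\,\partial_i\partial_j\Psi$.
* **(G3)** $\operatorname{Var}\Psi(X)\le\lambda_{\max}(\Gamma)\,\mathbb E|\nabla\Psi|^2$ (the Poincaré inequality).
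* **(G4)** If $U,V$ have equal variance and correlation $\varrho$, then $\operatorname{Cov}(h(U),h(V))=\sum_{p\ge1}\alpha_p^2\varrho^p$, where $\alpha_p$ are the normalised Hermite coefficients of $h$.

### B. Examples

Besides fGn and fBm, the classes contain the Gaussian ARFIMA processes with $d=H-1/2$ and a stable, invertible ARMA part, once $L$ is large enough.

The gap sequences include losses that are independent of the signal. They also include a sensor that saturates, a filter that rejects readings far from a moving average, and an instrument that shuts down after extreme events.

## III. Detrended fluctuation analysis

### A. DFA algorithm and spectral form

We follow the notation of [2]. Let $D$ be the $s\times s$ matrix that forms cumulative sums, and let $Q$ be the orthogonal projection onto polynomials of degree at most $m$ on $\{1,\dots,s\}$. Denote row $k$ of $(I-Q)D$ by $r_k$. The residual at position $k$ of window $t$ is

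$$U_k(t)=\sum_{j=1}^sr_{k,j}X(t+j),$$

and $F^2(s)$ is the mean of $U_k(t)^2$ over positions and windows. The weights $a_{k,j}$ are the entries of $A=D^T(I-Q)D=\sum_kr_kr_k^T$. With $K_s=s^{-1}\sum_k|\hat r_k|^2$,

$$\Phi(s)=\frac1s\sum_k\mathbb E(r_k\cdot X)^2=\langle K_sf\rangle=-\frac1{2s}\sum_{k,j}a_{k,j}S(k-j).\tag{8}$$

The spectral form is discussed in [12]. The variogram form is from [2], and holds because the rows of $A$ sum to zero.

Appendix A shows that, for $s\ge m+2$,

$$\sum_jr_{k,j}=0,\qquad|r_{k,j}|\le C,\qquad|\hat r_k(\omega)|\le C\min\{s^2|\omega|,|\omega|^{-1}\},\qquad\int_{1/s}^{2/s}K_s\,d\omega\ge cs.\tag{9}$$

In particular $|a_{k,j}|\le Cs$. Integrating against $f\asymp|\omega|^{1-2H}$ gives, for $X\in\mathcal C_H$,

$$\mathbb E(r_k\cdot X)^2\le Cs^{2H},\qquad\Phi(s)\asymp s^{2H}.\tag{10}$$

For $H<1$, the covariance matrix $\Gamma$ of one window satisfies

$$\lambda_{\max}(\Gamma)\le Cs^{\max\{2H-1,0\}}.\tag{11}$$

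To see this, split $\langle|\hat b|^2f\rangle$ at $|\omega|=1/s$. Use $|\hat b|^2\le s\sum_jb_j^2$ on the inner part and the supremum of $f$ on the outer part.

### B. Proof of the lower bound

We add power at frequencies near $1/s$ and show that few values need to change. Define a sequence $v$ and a spectral density $g$ by

$$\hat v(\omega)=s^{H-5/2}\,\frac{(1-e^{\mathrm is\omega})^3}{(1-e^{\mathrm i\omega})^2},\qquad g=|\hat v|^2.$$

The sequence $v$ is a difference of two triangles. It is supported on at most $3s$ consecutive points, and $|v_j|\le s^{H-3/2}$. With $x=s|\omega|$ we have $g\le Cs^{2H-1}\min\{x^2,x^{-4}\}$. Therefore

$$g\le Cf_H,\qquad\langle g/f_H\rangle\le C/s,\qquad\langle g\rangle\le Cs^{2H-2}.\tag{12}$$

For some constant $\theta_0>0$, the densities $f_H+\theta g$ with $0\le\theta\le\theta_0$ satisfy Eq. (5). Let $X$ have density $f_H$ and let $X'$ have density $f_H+\theta g$. Since $g\ge cs^{2H-1}$ for $1\le x\le2$, Eqs. (8) and (9) give

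$$\Phi_{X'}(s)-\Phi_X(s)\ge c\,\theta s^{2H}.\tag{13}$$

We shall couple the two signals so that

$$P(X(t)\ne X'(t))\le C\theta/w_H(s).\tag{14}$$

Taking $\theta=c\min\{1,\varepsilon w_H(s)\}$ then proves the lower bound in Eq. (3). In each of the three cases the resulting gap sequence is stationary and ergodic.

**The case $1/2\le H<1$.** Here $f_H$ is bounded below, so $f^\circ=f_H-c_0(1+g)\ge0$ for some constant $c_0>0$. Let $X^\circ$ and $Z$ be independent Gaussian processes with densities $f^\circ$ and $g$. Put

$$X=X^\circ+\sqrt{c_0}\,(N+Z),\qquad X'=X^\circ+\sqrt{c_0}\,\bigl(N'+\sqrt{1+\theta/c_0}\;Z\bigr).$$

Given $(X^\circ,Z)$, the pairs $(N(t),N'(t))$ are drawn independently, with standard normal marginals, so as to maximise the probability that $X(t)=X'(t)$. Each of $N$ and $N'$ is then a white noise independent of $(X^\circ,Z)$, so $X$ and $X'$ have the required laws.

The total variation distance between two unit-variance normal laws is at most the difference of their means. Hence $P(X(t)\neq X'(t))\le C\theta\,\mathbb E|Z(t)|\le C\theta s^{H-1}$, which is Eq. (14).

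**A coupling criterion.** This construction fails for $H<1/2$, because $f_H(0)=0$ leaves no white component. It is too costly for $H>1$. We use the following criterion instead, which is proven in Appendix A.

*Let $X,X'$ be stationary Gaussian processes with spectral densities. Suppose that, as $n\to\infty$,*

$$\sup_\Psi|\mathbb E\Psi(X)-\mathbb E\Psi(X')|\le\eta n+o(n),\tag{15}$$

*where $\Psi$ ranges over the smooth 1-Lipschitz functions of the coordinates $1,\dots,n$ with bounded derivatives. Then there is a stationary ergodic coupling with $P(X(t)\ne X'(t))\le\eta$.*

To verify Eq. (15) we split the change of law into terms that each involve resampling a few coordinates, an idea used in other settings in [13,14]. Let $\mathcal F_i$ be generated by all $X(j)$ with $j\ne i$. Then

$$\mathbb E[\varphi\mid\mathcal F_i]=0\quad\Longrightarrow\quad|\mathbb E\,\Psi\varphi|\le\mathbb E|\varphi|.\tag{16}$$

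Indeed, setting coordinate $i$ to zero makes $\Psi$ measurable with respect to $\mathcal F_i$ and changes it by at most one.

Suppose that $X$ has density $f$ with $\langle1/f\rangle<\infty$. Let $W$ be $X$ filtered with frequency response $1/f$, the dual process of interpolation theory. Then $\mathbb EW(i)X(j)$ equals one if $i=j$ and zero otherwise, so $W(i)$ is independent of $\mathcal F_i$. The closed span of $\{X(j):j\neq i\}$ has codimension one in the closed span of $X$. Hence every variable $V$ in the latter can be written as

$$V=\frac{\mathbb E\,VW(i)}{\mathbb E\,W(i)^2}\,W(i)+V',\qquad V'\text{ measurable with respect to }\mathcal F_i.\tag{17}$$

Now let the density vary along a path $f+\theta g$, with $W$ defined at the current value of $\theta$. Then $\dot\gamma(i-j)=\sum_tv_{i-t}v_{j-t}$. Put $\xi_t=\sqrt s\sum_jv_{j-t}W(j)$. By (G1) and (G2),

$$\frac d{d\theta}\mathbb E\Psi=\frac1{2s}\sum_t\mathbb E\bigl[\Psi\,(\xi_t^2-\mathbb E\xi_t^2)\bigr],\qquad\mathbb E\xi_t^2\le s\langle g/f\rangle.\tag{18}$$

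At most $n+3s$ terms of the sum are non-zero. If each has modulus at most $B$ along the path, then Eq. (15) holds with $\eta=\theta B/(2s)$.

**The case $1<H<2$.** Take $f=\min\{f_H,s^{2H-1}\}$. This density is bounded above and away from zero, and $\langle g/f\rangle\le C/s$ by Eq. (12).

The variable $\xi_t$ is independent of the values of $X$ outside the support of $v_{\cdot-t}$. Setting the coordinates in that support to zero changes $\Psi$ by at most $3s$. Each term in Eq. (18) is therefore at most $6s\,\mathbb E\xi_t^2\le Cs$ in modulus.

The criterion couples the stationary processes with densities $f$ and $f+\theta g$ so that they differ at a given time with probability at most $C\theta$. Add to both the same independent Gaussian process with stationary increments and density $f_H-f$. This gives Eq. (14).

**The case $0<H<1/2$.** Take $f=f_H$. Appendix B proves that

$$\bigl|\mathbb E\bigl[\Psi\,(\xi_t^2-\mathbb E\xi_t^2)\bigr]\bigr|\le Cs^H/\sqrt{\log s}\tag{19}$$

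uniformly in $0\le\theta\le\theta_0$. This gives Eq. (14) and completes the lower bound.

### C. Proof of the upper bound

Let $X,X'\in\mathcal C_H$ be $\varepsilon$-indistinguishable. By Eq. (10) we have $\Lambda\le C$, and it remains to show that

$$|\Phi_{X'}(s)-\Phi_X(s)|\le C\varepsilon\,w_H(s)\,s^{2H}.\tag{20}$$

**The case $1<H<2$.** Apply Eq. (7) to $\cos\{[X(j)-X(0)]/j^{H-1}\}$, whose mean is $\exp\{-S(j)/(2j^{2H-2})\}$. Both variograms are at most $Lj^{2H-2}$, so $|S'(j)-S(j)|\le C\varepsilon j^{2H-2}$. The variogram form in Eq. (8) and $|a_{k,j}|\le Cs$ give Eq. (20).

**A common step for $H<1$.** Put $\Delta_{ij}=\gamma'(i-j)-\gamma(i-j)$. Applying Eq. (7) to $\cos X(0)$ and $\cos[X(0)+X(j)]$ gives

$$|\Delta_{ij}|\le C\varepsilon.\tag{21}$$

For $M\ge1$, choose a smooth odd function $\chi$ with $\chi(x)=x$ for $|x|\le M$ and $\chi'(x)=0$ for $|x|\ge M+1$, such that $0\le\chi'\le1$ and $|\chi''|\le2$. For $b\in[-1,1]^s$ and $\tau>0$, put

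$$Y=\tau^{-1}\sum_{j=1}^sb_j\,\chi(X(j)).$$

The function $\cos Y$ is $(4M/\tau)$-Lipschitz. By Eq. (7), its means under the two signals differ by at most $8Ms\varepsilon/\tau$.

Let $\bar{\mathbb E}$ denote expectation when $\theta$ is uniform on $[0,1]$ and, given $\theta$, the signal is Gaussian with covariance $(1-\theta)\gamma+\theta\gamma'$. All these signals lie in $\mathcal C_H$. Write $\chi_i'=\chi'(X(i))$ and $\mu_{ij}=\bar{\mathbb E}[\chi'_i\chi'_j\cos Y]$. By (G1), the difference of the two means is

$$-\frac1{2\tau^2}\sum_{i,j}\Delta_{ij}b_ib_j\mu_{ij}-\frac1{2\tau}\sum_i\Delta_{ii}b_i\,\bar{\mathbb E}[\chi''(X(i))\sin Y].$$

The last term is at most $C\varepsilon s/\tau$ in modulus, by Eq. (21). Hence

$$\Bigl|\sum_{i,j}\Delta_{ij}b_ib_j\mu_{ij}\Bigr|\le CM\varepsilon s\tau.\tag{22}$$

It remains to remove the factors $\mu_{ij}$. Under $\bar{\mathbb E}$, the probability $p$ that $|X(j)|>M$ is at most $2e^{-M^2/(2L)}$.

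**The case $0<H<1/2$.** Take $\tau=s^H$, $M=2\sqrt{L\log s}$ and $b=r_k/C$, with $C$ from Eq. (9). With probability at least $1-sp\ge1-2/s$, no value in the window exceeds $M$ in modulus. Therefore $|\mu_{ij}-\mu|\le4/s$, where $\mu=\bar{\mathbb E}\cos(b\cdot X/\tau)$. Eq. (10) gives $\mu\ge c$. By Eqs. (21) and (22),

$$|r_k^T\Delta r_k|\le C\varepsilon s^{1+H}\sqrt{\log s}+C\varepsilon s.$$

Averaging over $k$ gives Eq. (20).

**The case $1/2\le H<1$.** Here $M$ can be held constant. Put $\|\Delta\|=\max|b^T\Delta b'|$ over $b,b'\in[-1,1]^s$. Grothendieck's inequality [15] states that vectors $y_i,z_j$ in a real Hilbert space satisfy

$$\Bigl|\sum_{i,j}\Delta_{ij}\,(y_i,z_j)\Bigr|\le2\,\|\Delta\|\,\max_i\|y_i\|\,\max_j\|z_j\|.$$

We apply it in $L^2(\bar{\mathbb E})$ to the three terms of

$$1-\mu_{ij}=\bar{\mathbb E}[(1-\chi'_i)\cdot1]+\bar{\mathbb E}[\chi_i'\cdot(1-\chi'_j)]+\bar{\mathbb E}[(1-\cos Y)\chi'_i\cdot\chi'_j],$$

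absorbing $b_i$ and $b_j$ into the vectors. The norm of $1-\chi_i'$ is at most $\sqrt p$. The norm of $1-\cos Y$ is at most that of $Y$. Since $Y$ has mean zero for each $\theta$, (G3) and Eq. (11) bound this norm by $Cs^H/\tau$. With Eq. (22) we obtain

$$|b^T\Delta b|\le CM\varepsilon s\tau+\bigl(4\sqrt p+Cs^H/\tau\bigr)\|\Delta\|\qquad\text{for all }b\in[-1,1]^s.$$

Choose $M$ and $\tau/s^H$ to be constants so large that the factor in front of $\|\Delta\|$ is at most $1/4$. Polarisation with the vectors $(b\pm b')/2$ gives $\|\Delta\|\le2\max_b|b^T\Delta b|$. It follows that $\|\Delta\|\le C\varepsilon s^{1+H}$. Since $|r_{k,j}|\le C$, this proves Eq. (20), and Eq. (3) is established. $\square$

## IV. Application

### A. Hurst exponent

*Let $H,H'\in(0,1)$ and $\varepsilon>0$. Then fGn with exponent $H$ is $\varepsilon$-indistinguishable from a stationary Gaussian signal with Hurst exponent $H'$. The constant $L$ of that signal may depend on $\varepsilon$, $H$ and $H'$.*

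We first show that stationary Gaussian processes with densities $f$ and $f'$ have a stationary ergodic coupling with

$$P(X(t)\neq X'(t))\le2\,\bigl\langle1/f+1/f'\bigr\rangle^{1/2}\,\bigl\langle(\sqrt{f'}-\sqrt f)^2\bigr\rangle^{1/2},\tag{23}$$

whenever $\langle1/f+1/f'\rangle$ is finite. Use the path $f^{(\theta)}=[(1-\theta)\sqrt f+\theta\sqrt{f'}]^2$. Let $V$ be the signal filtered with frequency response $\dot f^{(\theta)}/f^{(\theta)}$. Then $\mathbb EV(i)X(j)=\dot\gamma(i-j)$, and

$$\mathbb EV(i)^2=4\bigl\langle(\sqrt{f'}-\sqrt f)^2\bigr\rangle,\qquad\mathbb EW(i)^2\le\bigl\langle1/f+1/f'\bigr\rangle.$$

By (G1) and (G2),

$$\frac d{d\theta}\mathbb E\Psi=\frac12\sum_{i=1}^n\mathbb E\,\Psi\varphi_i,\qquad\varphi_i=W(i)V(i)-\mathbb E\,W(i)V(i).$$

Eq. (17) gives $\mathbb E[\varphi_i\mid\mathcal F_i]=0$. Eq. (23) now follows from Eq. (16), the Cauchy–Schwarz inequality and the criterion (15).

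Take $f=f_H$ and $f'=f_H\min\{1,s_0|\omega|\}^{2H-2H'}$ with $s_0\ge1$. The density $f'$ has Hurst exponent $H'$, and it equals $f$ for $|\omega|\ge1/s_0$. Over $|\omega|<1/s_0$, the integrals of $f$ and $f'$ are $O(s_0^{2H-2})$, and those of $1/f$ and $1/f'$ are $O(s_0^{-2H})$. The right side of Eq. (23) is therefore $O(s_0^{H-1})$, with a constant depending on $H$ and $H'$. It is below $\varepsilon$ for large $s_0$. $\square$

Non-stationary signals behave in the opposite way.

*Let $H\neq H'$ lie in $(0,1)\cup(1,2)$, with at least one of them above 1. Then Gaussian signals with these Hurst exponents are not $\varepsilon$-indistinguishable for any $\varepsilon<1$.*

We may assume that $H>\max\{1,H'\}$. Then $S'(j)/S(j)\to0$. Put $x_j=[S(j)S'(j)]^{1/4}$. If the records had the same law, we would have

$$P(\delta(t)=\delta(t+j)=1)\le P(|X(t+j)-X(t)|\le x_j)+P(|X'(t+j)-X'(t)|>x_j).$$

The right side does not depend on $t$ and tends to zero as $j\to\infty$. This gives $\mathbb E[\sum_{t=1}^n\delta(t)]^2=o(n^2)$, which contradicts $\mathbb E\sum_{t=1}^n\delta(t)\ge(1-\varepsilon)n$. $\square$

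### B. Bias of the missing-data estimator

*Let $X$ be fGn with $0<H<1$, and use non-overlapping windows. For all sufficiently large $s$ and all $0<\varepsilon\le1$, there is an $\varepsilon$-gap sequence for which the estimator (2) satisfies*

$$\lim_{n\to\infty}\frac{\hat F^2(s)}{\Phi(s)}-1\ge c\,\varepsilon s^{2-2H}\quad\text{almost surely},\tag{24}$$

*where $n$ is the length of the record.*

Declare each window faulty with probability $\varepsilon$, independently. In a faulty window, delete the negative values at the positions $k\le s/2$.

By ergodicity, $\hat S_{k,j}$ converges to the mean of $[X(k)-X(j)]^2$ given that both values are present. By the symmetry $X\to-X$, this limit is $S(k-j)$ unless both positions are at most $s/2$.

For distinct $k,j\le s/2$, let $p_1$ be the probability that both values are positive. Let $p_2S(k-j)$ be the expectation of $[X(k)-X(j)]^2$ times the indicator of this event. The limit of $\hat S_{k,j}$ is then $S(k-j)-\varepsilon y(k-j)$, where

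$$y(k-j)=\frac{S(k-j)\,(p_1-p_2)}{1-\varepsilon(1-p_1)},\qquad y(0):=0.$$

The correlations of fGn exceed $-1/2$, so $p_1\ge1/6$ and $y$ is bounded. As the lag grows, $S\to2$, $p_1\to1/4$ and $p_2\to1/4-1/(2\pi)$. Hence $y$ converges, uniformly in $\varepsilon$, to a limit $y_\infty\ge1/\pi$.

Let $b$ be the indicator vector of $\{k\le s/2\}$. Since $|a_{k,j}|\le Cs$, the limiting bias is

$$\frac\varepsilon{2s}\sum_{k,j\le s/2}a_{k,j}\,y(k-j)=\frac{\varepsilon}{2s}\Bigl[y_\infty\,|(I-Q)Db|^2+o(s^3)\Bigr].$$

The ratio $|(I-Q)Db|^2/s^3$ tends to the squared $L^2[0,1]$ distance from $\min\{x,1/2\}$ to the polynomials of degree at most $m$, which is positive. Dividing by $\Phi(s)\asymp s^{2H}$ proves Eq. (24). $\square$

The estimator (2) can thus break down at scales of order $\varepsilon^{-1/(2-2H)}$. This is the square root of the limit set by Eq. (3), up to a logarithmic factor when $H<1/2$.

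### C. Consistent estimation from finite records

Let $0<H<1$ and $m+2\le s\le n$. Define the minimax risk

$$R=\inf_{F^*}\,\sup_{X,\delta}\ \mathbb E\min\bigl\{1,\,|F^*/\sqrt{\Phi(s)}-1|\bigr\}.$$

The infimum is over all estimators based on the record at times $1,\dots,n$. The supremum is over $X\in\mathcal C_H$ and all $\varepsilon$-gap sequences.

*With $\rho=\min\{1,\sqrt{s/n}+\varepsilon w_H(s)\}$,*

$$c\,\rho\le R\le C\rho\sqrt{\log(e/\rho)}.\tag{25}$$

*In particular, along any sequence of values $(n,s,\varepsilon)$, the risk tends to zero if and only if $s/n\to0$ and $\varepsilon w_H(s)\to0$.*

**Lower bound.** Consider the densities $f_H$ and $f_H+\theta g$. If they can produce records whose laws are within $1/2$ in total variation, then Eq. (13) and Le Cam's two-point argument give $R\ge c\theta$. By Section III B this applies with $\theta=c\min\{1,\varepsilon w_H(s)\}$.

It also applies without gaps, with $\theta=c\sqrt{s/n}$. Let $\Gamma_0$ and $\Gamma_\theta$ be the two $n\times n$ covariance matrices, and put $E=\Gamma_0^{-1/2}(\Gamma_\theta-\Gamma_0)\Gamma_0^{-1/2}$. By Eq. (12), the eigenvalues of $E$ lie in $[0,C\theta]$.

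The matrix $\Gamma_\theta-\Gamma_0$ is a sum of at most $n+3s$ terms $\theta zz^T$, where $z$ is a shift of $v$ restricted to $\{1,\dots,n\}$. For $b$ supported on this set, the Cauchy–Schwarz inequality gives $(b^Tz)^2\le\langle g/f_H\rangle\,b^T\Gamma_0b$. Hence $z^T\Gamma_0^{-1}z\le C/s$ and $\operatorname{tr}E\le C\theta n/s$. The Kullback–Leibler divergence is at most $\frac14\operatorname{tr}E^2\le C\theta^2n/s$, and Pinsker's inequality gives the required bound on the total variation.

**The estimator.** Let $\nu$ be a median of the observed values, or zero if there are none. Subtract $\nu$, clip the result to $[-M,M]$, and put zeros in the gaps. Compute the ordinary DFA residuals $\check U_k(t)$ of this series in $J=\lfloor n/s\rfloor$ non-overlapping windows, and define

$$\check F^2(s)=\frac{\pi}{2s}\sum_{k=1}^s\Bigl(\frac1J\sum_{l=0}^{J-1}|\check U_k(ls)|\Bigr)^2.\tag{26}$$

This estimator is non-negative, and adding a constant to the signal does not change it. We show that for $M\ge1$ its risk is at most

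$$C\Bigl(\sqrt{s/n}+M\varepsilon s^{1-H}+e^{-cM^2}s^{\max\{1/2-H,0\}}\Bigr).\tag{27}$$

The upper bound in Eq. (25) follows by taking $M^2$ to be a large constant multiple of $\log(e/\rho)$ if $H\ge1/2$, and of $\log(s/\rho)$ if $H<1/2$.

**Sampling error.** Let $F_0$ be the statistic (26) computed from the residuals $U_k$ of the complete, unclipped signal. By Eq. (9), for any real coefficients $z_l$,

$$\mathbb E\Bigl(\sum_lz_lU_k(ls)\Bigr)^2\le Cs^{2H}\int_{\mathbb R}|\hat z(x)|^2\min\{|x|^{3-2H},|x|^{-1-2H}\}\,dx\le Cs^{2H}\sum_lz_l^2.$$

The last step holds because the $2\pi$-periodisation of the minimum is bounded.

By (G3), the variance of $J^{-1}\sum_l|U_k(ls)|$ is therefore at most $Cs^{2H}/J$. Its mean is $\sqrt{2/\pi}$ times the standard deviation of $U_k$. The triangle inequality for the Euclidean norm in $k$ gives

$$\mathbb E|F_0-\sqrt{\Phi(s)}|\le Cs^H\sqrt{s/n}.$$

**Gaps and clipping.** By Minkowski's inequality,

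$$|\check F-F_0|\le\frac CJ\sum_l\Bigl(\frac1s\sum_k|\check U_k(ls)-U_k(ls)|^2\Bigr)^{1/2}.\tag{28}$$

Subtracting $\nu$ does not change the residuals. Replacing clipped values by zeros changes each residual by at most $CM$ times the number of gaps in its window. This contributes at most $CM\varepsilon s$ to the expectation of Eq. (28).

If $|\nu|>M/2$, then at least half of the $n$ times are gaps or have $|X(t)|>M/2$. By Markov's inequality this has probability at most $2\varepsilon+Ce^{-cM^2}$. Since the loss is at most one, this event is accounted for in Eq. (27).

If $|\nu|\le M/2$, clipping from above changes $U_k(t)$ by

$$\Bigl|\sum_jr_{k,j}\,(X(t+j)-\nu-M)_+\Bigr|\le\int_{M/2}^\infty\Bigl|\sum_jr_{k,j}\,\mathbf 1\{X(t+j)>x\}\Bigr|\,dx.$$

The sum inside the integral has mean zero. By the Schur product theorem, taking a positive integer entrywise power of a correlation matrix does not increase its largest eigenvalue. Hence (G4) and Eq. (11) bound the variance of the sum by $Cs^{\max\{2H,1\}}P(X(0)>x)$.

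The integral therefore has $L^2$ norm at most $Ce^{-cM^2}s^{\max\{H,1/2\}}$, uniformly in $k$. Clipping from below is treated in the same way. Adding the contributions and dividing by $\sqrt{\Phi(s)}\asymp s^H$ proves Eq. (27). $\square$

## V. Concluding remarks

For Gaussian signals satisfying Eq. (5), the cost of allowing gaps to depend on the signal has been determined up to constants, at every scale and every gap probability. For $1<H<2$ the relative cost is of order $\varepsilon$ at all scales. For $H<1$ it grows with the scale, and no estimator avoids it. The estimator (26) is consistent on the whole range where uniform consistency is possible.

The lower bounds remain valid in any larger model, for instance one with non-Gaussian signals or polynomial trends. The upper bounds use Gaussianity and do not cover non-constant trends. All bounds refer to the worst gap rule, and a known rule may do less harm.

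Two questions are left open. The value $H=1$ is excluded here, as it is in [2]. The finite-sample bounds in Eq. (25) differ by the factor $\sqrt{\log(e/\rho)}$, which affects neither Eq. (3) nor the condition for consistency.

## Appendix A: Elementary proofs

**Eq. (9).** The Gram matrices of the monomials $(j/s)^d$, $0\le d\le m$, for the inner product $s^{-1}\sum_j$, are invertible and converge to the Hilbert matrix. Their inverses are therefore bounded, and $|Q_{k,i}|\le C/s$. Now

$$r_{k,j}=\mathbf 1\{j\le k\}-\sum_{i\ge j}Q_{k,i}.$$

Thus $r_k$, extended by zero, is bounded and has bounded total variation. Summation by parts gives $|\hat r_k(\omega)|\le C/|\omega|$.

The cumulative sum of a constant is linear, so $\sum_jr_{k,j}=0$. This gives $|\hat r_k(\omega)|=|\sum_jr_{k,j}(e^{\mathrm ij\omega}-1)|\le Cs^2|\omega|$.

Summing a geometric series gives

$$K_s(\omega)=\frac{\bigl|(I-Q)(e^{\mathrm ij\omega})_{j=1}^s\bigr|^2}{s\,|1-e^{\mathrm i\omega}|^2}.$$

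For $x>0$, it follows that $x^2s^{-2}K_s(x/s)$ converges to the squared $L^2[0,1]$ distance from $y\mapsto e^{\mathrm ixy}$ to the polynomials of degree at most $m$. This distance is positive. Fatou's lemma gives the last bound in Eq. (9) for large $s$. For each of the remaining $s\ge m+2$, $K_s$ is a non-negative trigonometric polynomial that is not identically zero, so its integral over $[1/s,2/s]$ is positive.

**The criterion (15).** The argument is standard; compare [8]. The Kantorovich–Rubinstein theorem [16] states that, for two laws on a complete separable metric space with bounded metric, the smallest expected distance over couplings equals the supremum of the difference of means over functions with Lipschitz constant one.

Apply it on $\mathbb R^n$ with the metric $d_k(x,x')=\sum_i\min\{1,k|x_i-x_i'|\}$. Its Lipschitz functions are 1-Lipschitz in the sense of Section II. By mollification they are uniform limits of the functions allowed in Eq. (15). We obtain couplings with $\mathbb E\,d_k\le\eta n+o(n)$, uniformly in $k$. The metrics $d_k$ increase to the Hamming distance, so a weak limit as $k\to\infty$ is a coupling with at most $\eta n+o(n)$ expected disagreements.

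Concatenate independent copies of this coupling, and shift the origin uniformly over one block. The resulting stationary laws are tight. A weak limit as $n\to\infty$ is a stationary coupling of $X$ and $X'$. The set $\{x_0\ne x_0'\}$ is open, so it has probability at most $\eta$ in the limit.

Gaussian processes with spectral densities are ergodic. Hence almost every ergodic component of the limit is again a coupling of $X$ and $X'$, and one of them has disagreement probability at most $\eta$.

## Appendix B: The antipersistent case

We prove Eq. (19). When $X$ is antipersistent, its dual process $W$ has long memory. Sums of $h(W(j))$ then follow sums of $W(j)$, which is the idea of Taqqu's reduction principle [17]. The logarithmic gain comes from choosing $h$ to be concentrated on rare, large values, so that $\mathbb E|h(W(j))|$ is small.

Fix $t$ and $\theta\in[0,\theta_0]$. Write $W_j=W(j)$ and $\xi=\xi_t=\sum_ju_jW_j$. All indices below run over an interval of at most $3s$ points that supports $u$. By Eqs. (12) and (18),

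$$|u_j|\le s^{H-1},\qquad\sum_j|u_j|\le3s^H,\qquad\mathbb E\xi^2\le C.$$

**Covariances of the dual process.** Let $\gamma^*$ be the autocovariance of $W$, and put $\sigma^2=\gamma^*(0)\asymp1$. The spectral density of $W$ is at most $C|\omega|^{2H-1}$. Define $q\ge2$ and $\kappa>0$ by

$$1/q=\min\{3H/2,\,1/2\},\qquad\kappa=1/q-H.$$

Since $1/q<2H$, this density is bounded in $L^{q/(q-1)}$. The Hausdorff–Young inequality gives $\sum_{l\in\mathbb Z}|\gamma^*(l)|^q\le C$. By Hölder's inequality, for every $i$,

$$\sum_j\gamma^*(i-j)^2\le Cs^{1-2H-2\kappa},\qquad\sum_j|u_j\gamma^*(i-j)|\le Cs^{-\kappa}.\tag{B1}$$

In particular, $\beta_i=\mathbb E\,\xi W_i=\sum_ju_j\gamma^*(i-j)$ satisfies $|\beta_i|\le Cs^{-\kappa}$.

**Choice of $h$.** Define $T>0$ by $\sigma^2T^2=\kappa\log s$, and put

$$h(x)=T^{-1}e^{-\sigma^2T^2/2}\sinh(Tx).$$

Then $h'\ge0$ and $xh(x)\ge0$. Direct integration gives

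$$\mathbb Eh'(W_i)=1,\qquad\mathbb E\,W_ih(W_i)=\sigma^2,\qquad\mathbb E|h(W_i)|\le1/T,\qquad\mathbb Eh(W_i)^2\le Cs^\kappa.\tag{B2}$$

Put

$$\zeta=\sum_ju_j\,[h(W_j)-W_j],\qquad\zeta_i=\sum_ju_j\gamma^*(i-j)\,[h'(W_j)-1].$$

The variable $h(W_j)-W_j$ is centred and uncorrelated with $W_j$, so its first Hermite coefficient vanishes and its variance is at most $\mathbb Eh(W_j)^2$. By (G4), (B1) and (B2),

$$\mathbb E\zeta^2\le Cs^\kappa\sum_{i,j}|u_iu_j|\,\gamma^*(i-j)^2\le Cs^{-\kappa},\qquad\mathbb E|\zeta_i|\le Cs^{-\kappa}.\tag{B3}$$

The second bound uses $\mathbb E|h'(W_j)-1|\le2$.

**Decomposition.** Define

$$\varphi_i=\bigl[h(W_i)\,\xi-\beta_i\bigr]-\bigl[W_i\,\zeta-\zeta_i\bigr]-\beta_i\bigl[h'(W_i)-1\bigr].\tag{B4}$$

We have

$$\sum_iu_ih(W_i)=\xi+\zeta,\qquad\sum_iu_i\beta_i=\mathbb E\xi^2,\qquad\sum_iu_i\zeta_i=\sum_ju_j\beta_j[h'(W_j)-1].$$

Therefore

$$\sum_iu_i\varphi_i=\xi^2-\mathbb E\xi^2.\tag{B5}$$

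Each of the three terms in Eq. (B4) has conditional mean zero given $\mathcal F_i$, and a small $L^1$ norm.

1. By Eq. (17), $\xi=\beta_iW_i/\sigma^2+\xi'$, where $\xi'$ is $\mathcal F_i$-measurable and $\mathbb E\xi'^2\le C$. By Eq. (B2), $\mathbb E[h(W_i)\xi\mid\mathcal F_i]=\beta_i$. Since $W_i$ and $\xi'$ are independent, the first term has $L^1$ norm at most $2|\beta_i|+C/T$.

2. By Eq. (17), each $W_j$ equals $\gamma^*(i-j)W_i/\sigma^2$ plus an $\mathcal F_i$-measurable variable. Gaussian integration by parts in $W_i$ gives $\mathbb E[W_i\zeta\mid\mathcal F_i]=\mathbb E[\zeta_i\mid\mathcal F_i]$. By Eq. (B3), the second term has $L^1$ norm at most $Cs^{-\kappa/2}$.

3. The third term is centred and independent of $\mathcal F_i$. Its $L^1$ norm is at most $2|\beta_i|$.

Thus $\mathbb E[\varphi_i\mid\mathcal F_i]=0$ and $\mathbb E|\varphi_i|\le C/\sqrt{\log s}$. Eqs. (16) and (B5) now give

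$$\bigl|\mathbb E[\Psi\,(\xi^2-\mathbb E\xi^2)]\bigr|\le\sum_i|u_i|\,\mathbb E|\varphi_i|\le Cs^H/\sqrt{\log s},$$

which is Eq. (19). $\square$
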